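# AN ADAPTIVE SMOOTHING METHOD FOR LCP: COMPLEXITY BEYOND THE HANDICAP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We treat the smoothing function of a smoothing method as an unknown, to be fitted to the matrix. Each admissible choice assigns a condition number to a $P_0$ matrix $M$, and $\Gamma(M)$ denotes the infimum of these numbers. For rational data of length $L$ and finite $\Gamma(M)$, we solve the box-constrained linear complementarity problem exactly in expected time $\Gamma(M)L^{O(1)}$, and deterministically in time $\Gamma(M)^2L^{O(1)}$. The same bounds hold for the standard problem if $M$ is also column sufficient, in particular for all $P$ matrices. Neither $\Gamma(M)$ nor a good smoothing function is required as input. We show that $\Gamma(M)\le\sqrt n(1+\sqrt{\kappa^*})$, where $\kappa^*$ is the handicap under the best row scaling, and that there are $P$ matrices with $\Gamma(M)\le3$ and $\kappa^*$ exponential in $n$.

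*Mathematics subject classification:* 65K05, 90C33, 90C60.
*Key words:* LCP, Smoothing function, $P_0$ matrix, Handicap, Polynomial complexity.

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) asks for $x$ with
$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0.\tag{1}$$
Its box-constrained form asks for $x$ with
$$y=Mx+q,\qquad 0\le x_i\le1,\qquad x_i>0\Rightarrow y_i\le0,\qquad x_i<1\Rightarrow y_i\ge0.\tag{2}$$

Zhang and Chen [17] solve (1), for a $P_0$ matrix, by a Levenberg–Marquardt method in which the parameter $\tau$ of the smoothed Fischer–Burmeister function is an unknown. Their superlinear rate needs strict complementarity or uniformly bounded inverse Jacobians. They ask for methods free of both conditions, and for methods that do not need exact subproblem solutions. We study the global question behind these requests: how much work does a smoothing method need to reach a solution, and which property of $M$ decides this?

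For smoothing methods, Burke and Xu [3] bound the number of steps for a $P$ matrix by a quantity quadratic in $1/l(M)$, where $l(M)=\min_{\|z\|_\infty=1}\max_iz_i(Mz)_i$. See [8] for a recent polynomial bound in conic programming.

The standard parameter for nonmonotone problems is the *handicap* $\kappa(M)$, the least $\kappa\ge0$ such that
$$z^TMz\ge-4\kappa\sum_i\max\{0,z_i(Mz)_i\}\qquad\text{for all }z.$$
It is finite exactly for sufficient matrices [16]. Interior point methods have complexity linear in $\kappa(M)$ [13], and Ma, Végh and Vladu [14] recently reduced the dependence to $\sqrt{1+\kappa(M)}$. E.-Nagy and Végh [9] replaced $\kappa(M)$ by $\kappa^*(M)=\inf_R\kappa(RM)$, where $R$ ranges over positive diagonal matrices. Together these works give time $\sqrt{1+\kappa^*(M)}\,L^{O(1)}$ for sufficient matrices, where $L$ is the input length [14, Section 1.2]. This is the best bound of its kind known to us.

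The handicap is tied to the curve $x_iy_i=\tau^2$, which underlies both the central path and the Fischer–Burmeister smoothing. So we make the curve itself an unknown. We describe it by the horizontal distance $f_i(t)$ over which its slope changes by a constant factor, when that slope is $-t$.

**Definition 1.1.** A *gauge* is a tuple $f=(f_1,\dots,f_n)$ of functions $f_i:(0,\infty)\to(0,\infty)$ such that $f_i(t)$ is nonincreasing and $tf_i(t)$ is nondecreasing. For $D=\mathrm{diag}(D_i)$ with $D_i>0$, put $F(D)=\mathrm{diag}(f_i(D_i))$. For a $P_0$ matrix $M$, define
$$\chi(M,f)=\sup_D\big\|F(D)^{-1}(M+D)^{-1}DF(D)\big\|_\infty,\qquad \Gamma(M)=\inf_f\chi(M,f).$$

The hyperbola has gauge $t^{-1/2}$. Exponential smoothing has the constant gauge $\mathbf 1$. Finiteness of $\chi(M,f)$ is a weighted version of the bounded-inverse condition in [17], but it can hold for singular $M$ and nonisolated solutions. We prove the following for $P_0$ matrices.

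(i). For rational data and $\Gamma(M)<\infty$, problem (2) can be solved exactly in expected time $\Gamma(M)L^{O(1)}$, or deterministically in time $\Gamma(M)^2L^{O(1)}$. The same holds for (1) if $M$ is column sufficient. The algorithm finds its own gauge (Theorem 5.2).

(ii). $\Gamma(M)\le\sqrt n\,(1+\sqrt{\kappa^*(M)})$, and some $P$ matrices have $\Gamma(M)\le3$ while $\kappa^*(M)$ and $1/l(M)$ are exponential in $n$ (Lemma 2.1, Example 6.1).

(iii). If $\|M\|_\infty,\|q\|_\infty\le1$ and a number $\chi\ge\chi(M,\mathbf1)$ is given, an inexact smoothing Newton method reaches residual $\varepsilon\le1/2$ in (2) after $O(\chi^2\log^2(1/\varepsilon))$ steps, whatever the dimension (Theorem 3.1).

Thus the randomized bound is never worse than the handicap bound by more than a polynomial factor, and it can be exponentially better. No strict complementarity or nonsingularity is assumed. The result does not give polynomial time for all $P$ matrices, since $\Gamma(M)$ can be exponentially large (Example 6.2).

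Several ingredients have precedents. Smoothing functions obtained by integration are due to Chen and Mangasarian [4]. Newton estimates based on the relative stability of a derivative appear in [1, 5]. Piecewise linear path following goes back to [10, 11], and random perturbations are used to bound pivot counts in [12]. Turning a failed run into a better scaling is the idea of [9]; see also [7]. To our knowledge, the parameter $\Gamma$, the adaptation of the whole smoothing function and the crossing estimate of Section 4 are new.

Our notation is as follows. $\|\cdot\|$ is the maximum norm or the matrix norm it induces, $e$ is the vector of ones, and $\mathcal D$ is the set of positive diagonal matrices. Vector inequalities are componentwise. $M$ is *column sufficient* if $z_i(Mz)_i\le0$ for all $i$ forces all these products to vanish. We use the standard facts [6] that $M\in P_0$ if and only if $M+D$ is nonsingular for every $D\in\mathcal D$, and that $M+D$ is then a $P$ matrix with $\det(M+D)\ge\det D$.

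Section 2 contains the basic estimates. Sections 3 and 4 analyze a Newton method and a randomized pivoting method for a given gauge. Section 5 adapts the gauge and proves the main theorem. Examples and conclusions follow in Sections 6 and 7.

## 2. Some Basic Results

**Lemma 2.1.** *Let $M\in P_0$.*

*(i). $\Gamma(M)\ge1$, and $\Gamma(RMC)=\Gamma(M)$ for $R,C\in\mathcal D$.*

*(ii). $\Gamma(M)\le\sqrt n\,(1+\sqrt{\kappa^*(M)})$.*

*(iii). If $M$ is a $P$ matrix and $\bar\alpha$ denotes the complement of an index set $\alpha$, then*
$$\chi(M,\mathbf1)=\max\Big\{1,\ \max_\alpha\|M_{\alpha\alpha}^{-1}M_{\alpha\bar\alpha}\|\Big\}\le\|M\|/l(M).$$

*Proof.* (i). The diagonal entries of $t(M+tI)^{-1}$ tend to $1$ as $t\to\infty$, so $\Gamma(M)\ge1$. With $D'=R^{-1}DC^{-1}$ we have $(RMC+D)^{-1}D=C^{-1}(M+D')^{-1}D'C$. Hence the gauge $\tilde f_i(t)=f_i(t/(R_iC_i))/C_i$ satisfies $\chi(RMC,\tilde f)=\chi(M,f)$.

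(ii). For $f_i(t)=t^{-1/2}$, the matrix in Definition 1.1 is $(I+A)^{-1}$ with $A=D^{-1/2}MD^{-1/2}$, and $\kappa(A)=\kappa(M)=:\kappa$. If $z+Az=w$, then $z_i(Az)_i=z_iw_i-z_i^2\le w_i^2/4$. Thus $z^Tw-\|z\|_2^2\ge-\kappa\|w\|_2^2$, which gives $\|z\|_2\le(1+\sqrt\kappa)\|w\|_2$. Therefore $\chi(M,f)\le\sqrt n(1+\sqrt\kappa)$, and (i) allows us to optimize over row scalings. (The sharp Euclidean bound is [14, Theorem 1.1].)

(iii). We argue as in [2]. Both $\mathrm{adj}(M+D)D$ and $\det(M+D)=\sum_\alpha\det M_{\alpha\alpha}\prod_{k\notin\alpha}D_k$ are affine in each $D_k$. So $(M+D)^{-1}D$ is a convex combination of fixed matrices $E_\alpha$, where $E_\alpha$ is its limit as $D_k\to0$ on $\alpha$ and $D_k\to\infty$ on $\bar\alpha$. The vector $z=E_\alpha h$ is determined by $z_{\bar\alpha}=h_{\bar\alpha}$ and $M_{\alpha\alpha}z_\alpha=-M_{\alpha\bar\alpha}h_{\bar\alpha}$. This gives the formula. Applying the definition of $l(M)$ to $(z_\alpha,0)$ gives $l(M)\|z_\alpha\|\le\|M\|\|h\|$, and $l(M)\le\|M\|$. $\square$

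From here through Theorem 5.1 we make the following assumption.

**Assumption 2.1.** $M\in P_0$, $\|M\|\le1$, $\|q\|\le1$ and $0<\varepsilon\le1/2$.

We call $x$ an *$\varepsilon$-solution* of (2) if, with $y=Mx+q$,
$$-\varepsilon\le x_i\le1+\varepsilon,\qquad x_i>\varepsilon\Rightarrow y_i\le\varepsilon,\qquad x_i<1-\varepsilon\Rightarrow y_i\ge-\varepsilon$$
for all $i$. Equivalently, the natural residual $\mathrm{mid}(x-e,y,x)$ has norm at most $\varepsilon$. Set
$$K=\lceil\log_2(4/\varepsilon)\rceil\ge3,\qquad \nu=16K,\qquad \mathcal I=[2^{-K},2^{K+1}].$$
A gauge is *$B$-bounded* if $1\le f_i\le2^B$ on $\mathcal I$ for all $i$. For such a gauge put
$$\tau_*=2^{-2K-B}/(2\nu),\qquad \Lambda=\ln(1/\tau_*)=O(K+B).$$

Our algorithms accept a $B$-bounded gauge and a number $\chi\ge1$. They return either an $\varepsilon$-solution or a *violation*. A violation is a diagonal matrix $D$ with entries in $\mathcal I$, a vector $r$ and an index $i$ such that
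$$|r_j|\le D_jf_j(D_j)\ \ \text{for all }j,\qquad |((M+D)^{-1}r)_i|>\chi f_i(D_i).\tag{3}$$
No violation exists if $\chi\ge\chi(M,f)$.

We now construct smoothing functions. Fix a component of a $B$-bounded gauge and write it as $f$. For $k=K,K-1,\dots,-K$, define
$$p_k=f(2^k),\qquad \xi_{K+1}=1,\qquad \xi_k=\xi_{k+1}+p_k,\qquad J_k=[\xi_{k+1},\xi_k].$$
Since $1\le p_j\le p_k$ for $j\ge k$,
$$\xi_k\le(2K+2)p_k.\tag{4}$$
A *profile* for $f$ is a convex function $g:R\to R$ such that

- $g'=-2^K$ on $(-\infty,1)$;
- $2^{k-1}\le-g'\le2^{k+1}$ almost everywhere on $J_k$;
- $g(\xi)=-2^{-K}\xi$ for $\xi\ge\xi_{-K}$.

By convexity, $2^{-K}\le-g'\le2^K$ and $g(\xi)\ge-2^{-K}\xi$ everywhere.

**Lemma 2.2.** *If $\xi\mapsto c-\delta\xi$ is the tangent to a profile at a point of differentiability, then $0\le c\le\nu\,\delta f(\delta)$.*

*Proof.* Let $\xi$ be the point of tangency, so that $c=g(\xi)+\delta\xi$. If $\xi\ge\xi_{-K}$, then $c=0$. If $\xi<1$, the tangent passes through $(1,g(1))$, and the argument below applies with $\xi=1$ and $k=K$.

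Let $\xi\in J_k$. Then $c\ge(\delta-2^{-K})\xi\ge0$. Since $2^{k-1}\le\delta\le2^{k+1}$, we have $f(\delta)\ge p_k/2$ and $\delta f(\delta)\ge2^{k-1}p_k$. Moreover $g(\xi_{-K})<0$, so
$$g(\xi)\le\sum_{j=-K}^k2^{j+1}p_j\le(2K+1)2^{k+1}p_k\le(8K+4)\delta f(\delta).$$
By (4), $\xi\le(4K+4)f(\delta)$. Hence $c\le(12K+8)\delta f(\delta)\le\nu\delta f(\delta)$. $\square$

Given profiles $g_i^+$ and $g_i^-$ for each $f_i$, we smooth (2) by the map
$$G_i(x,\tau)=(Mx+q)_i-\tau g_i^+(x_i/\tau)+\tau g_i^-((1-x_i)/\tau).\tag{5}$$
For fixed $\tau>0$, a difference $G(x,\tau)-G(x',\tau)$ equals $(M+D)(x-x')$ for some $D\in\mathcal D$. Hence $G(\cdot,\tau)$ is injective.

**Lemma 2.3.** *(i). Suppose that $g_i^+=g_i^-$ on $(-\infty,1]$ for all $i$, and let $\|b\|\le1/8$. Then*
$$x^0=e/2-(M+2^{K+1}I)^{-1}(q+b+Me/2)$$
*lies in $(0,1)^n$ and satisfies $G(x^0,1)+b=0$.*

*(ii). If $0<\tau\le\tau_*$ and $\|G(x,\tau)\|\le2^{K+B+1}\tau$, then $x$ is an $\varepsilon$-solution.*

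*Proof.* (i). We have $\|x^0-e/2\|\le2/15$. On $(0,1)^n$, $G(x,1)=Mx+q+2^{K+1}(x-e/2)$.

(ii). Here $\|G(x,\tau)\|\le2^{-K-1}$. By Lemma 2.2, each profile satisfies $0\le\tau g(0)\le2^{-K-1}$. Consequently
$$\tau g(s/\tau)\le2^{-K-1}\ \ (s\ge0),\qquad \tau g(s/\tau)\ge2^K|s|\ \ (s\le0),\qquad \tau g(s/\tau)\ge-2^{-K}s\ \ (s\in R).$$
Substituting in (5), we find that $x_i\ge0$ implies $y_i\le2^{1-K}\le\varepsilon$, and that $x_i\le1$ implies $y_i\ge-\varepsilon$.

Let $m$ be the distance from $x$ to $[0,1]^n$. If $m>0$ is attained at $x_i=-m$, then $2^Km-2^{-K}\le y_i\le2+m$. So $m\le4\cdot2^{-K}\le\varepsilon$. The case $x_i=1+m$ is symmetric. $\square$

## 3. Algorithm Model and Global Convergence

In this section $g_i^+=g_i^-=\varphi_i$, where $\varphi_i$ is the following continuously differentiable profile. Its negative derivative $\delta_i=-\varphi_i'$ equals $2^K$ to the left of $\xi_K$. It decreases linearly from $2^{k+1}$ to $2^k$ on $J_k$ for $-K\le k<K$, and it equals $2^{-K}$ to the right of $\xi_{-K}$.

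**Lemma 3.1.** *Drop the index $i$, and put $\ell(\xi)=f(\delta(\xi))$.*

*(i). Almost everywhere, $|\xi\,(\ln\delta)'(\xi)|\le\nu$.*

*(ii). If $0\le\rho<1$ and $|h|\le\rho\,\ell(\xi)$, then $1-\rho\le\delta(\xi+h)/\delta(\xi)\le(1-\rho)^{-1}$.*

*Proof.* On $J_k$ with $k<K$ we have $|\delta'|=2^k/p_k\le\delta/\ell$, and (4) gives $\xi\le\nu\ell$. Elsewhere $\delta'=0$. This proves (i), and shows that $|(\ln\delta)'|\le1/\ell$.

The definition of a gauge makes $\ln f(t)$ and $\ln(tf(t))$ 1-Lipschitz functions of $\ln t$. Hence $|(\ln\ell)'|\le1/\ell$, that is, $\ell$ is 1-Lipschitz. Therefore
$$|\ln\delta(\xi+h)-\ln\delta(\xi)|\le\int_0^{|h|}\frac{ds}{\ell(\xi)-s}\le-\ln(1-\rho).\qquad\square$$

The Jacobian of $G(\cdot,\tau)$ is $M+D(x,\tau)$, where
$$D_i(x,\tau)=\delta_i(x_i/\tau)+\delta_i((1-x_i)/\tau)\in\mathcal I.$$
We measure the residual against the vector $\omega$ with components $\omega_i(x,\tau)=\tau D_if_i(D_i)$.

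**Algorithm 3.1.**

*Step 0.* Set $\eta=1/(60\chi^2)$, $\alpha=\eta/(2\nu)$ and $\tau=1$. Let $x=x^0$ as in Lemma 2.3(i), with $b=0$.

*Step 1.* If $\tau\le\tau_*$, return $x$. Otherwise replace $\tau$ by any $\tau^+\in[(1-\alpha)\tau,(1-\alpha/2)\tau]$.

*Step 2.* With $D$, $G$ and $\omega$ evaluated at $(x,\tau)$, find any $d$ such that
$$|(M+D)d+G|\le\eta\omega/2.\tag{6}$$

*Step 3.* If $|d_i|>3\eta\chi\tau f_i(D_i)$ for some $i$, return $(D,(M+D)d/(3\eta\tau),i)$. Otherwise set $x:=x+d$ and go to Step 1.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, $f$ is $B$-bounded and $\chi\ge1$. Algorithm 3.1 returns an $\varepsilon$-solution or a violation after $O(\chi^2K(K+B))$ iterations, with an absolute constant. In particular, for $f=\mathbf1$ and $\chi\ge\chi(M,\mathbf1)$, it returns an $\varepsilon$-solution after $O(\chi^2\log^2(1/\varepsilon))$ iterations.*

*Proof.* We show that $|G(x,\tau)|\le\eta\,\omega(x,\tau)$ whenever Step 1 is entered. Initially $G=0$.

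First consider the change of $\tau$. The derivative $\partial G_i/\partial\tau$ is the difference of the intercepts $c$ of two tangents to $\varphi_i$. By Lemma 2.2 and the monotonicity of $tf_i(t)$, its absolute value is at most $\nu\omega_i/\tau$. By Lemma 3.1(i), for $t\in[\tau^+,\tau]$,
$$\omega(x,t)\le(1-\alpha)^{-\nu-1}\omega(x,\tau^+)\le1.1\,\omega(x,\tau^+).$$
Hence
$$|G(x,\tau^+)|\le1.1\Big(\eta+\frac{\nu\alpha}{1-\alpha}\Big)\omega(x,\tau^+)\le2\eta\,\omega(x,\tau^+).$$

Now write $\tau$ for $\tau^+$. By (6), $|(M+D)d|\le3\eta\omega$. So a triple returned in Step 3 satisfies (3).

Otherwise $|d_i|/\tau\le\rho f_i(D_i)$ for all $i$, where $\rho=3\eta\chi\le1/20$. Since $D_i$ exceeds each of its two summands, $f_i(D_i)$ is at most the value of $\ell$ at either argument $x_i/\tau$ or $(1-x_i)/\tau$. Thus Lemma 3.1(ii) applies to both summands along the whole step. The linearization error in $G_i$ is therefore at most
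$$1.1\rho D_i|d_i|\le1.1\rho^2\omega_i\le\eta\omega_i/6,$$
and $\omega(x+d,\tau)\ge(1-\rho)\omega(x,\tau)$. Together with (6), this yields
$$|G(x+d,\tau)|\le\tfrac23\eta\,\omega(x,\tau)\le\eta\,\omega(x+d,\tau).$$

There are at most $1+2\Lambda/\alpha=O(\chi^2K\Lambda)$ iterations. Since $\omega_i\le2^{K+B+1}\tau$, Lemma 2.3(ii) applies when Step 1 returns. $\square$

## 4. A Randomized Piecewise Linear Method

The bound of Theorem 3.1 contains $\chi$ twice: once for the speed of the path, and once for the radius of the Newton step. The second factor disappears if the profiles are polygons and the path is followed exactly. However, the path might then cross the same vertex many times. We control this by placing the vertices at random.

For each $f_i$, let $\psi_i$ be the polygonal profile with slope $-2^k$ on $J_k$. For $0<u<1$, set
$$z_k=\xi_{k+1}+up_k,\qquad -K\le k\le K.$$
Let $\psi_i^u$ interpolate $\psi_i$ linearly at these points and agree with $\psi_i$ outside $[z_K,z_{-K}]$. Between $z_{k+1}$ and $z_k$, its slope lies between $-2^{k+1}$ and $-2^k$. So $\psi_i^u$ is a profile with $2K+2$ edges.

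Index the $2n$ profiles in (5) by $a=(i,\sigma)$ with $\sigma=\pm1$. Put $s_a(x)=x_i$ if $\sigma=1$, and $s_a(x)=1-x_i$ if $\sigma=-1$. We take $g_a=\psi_i^{u_a}$ and follow the solution of
$$G(x,\tau)+\tau b=0,\qquad b\in[0,2^{-K}]^n.\tag{7}$$

Choose one edge of each polygon. The corresponding *cell* is the convex set of points $(x,\tau)$, $\tau>0$, for which each $s_a(x)/\tau$ lies in the interval of the chosen edge. Its *walls* have the form $s_a(x)=\tau z_k$. There are at most $Z=(2K+2)^{2n}$ cells.

If the chosen edges lie on the lines $c_a-\delta_a\xi$, then (7) is affine on the cell. Its solutions there lie on a line with velocity
$$v=\frac{dx}{d\tau}=(M+D)^{-1}r,\qquad D_i=\delta_{(i,1)}+\delta_{(i,-1)},\qquad r_i=c_{(i,1)}-c_{(i,-1)}-b_i.\tag{8}$$
By Lemma 2.2, $|r_i|\le(\nu+1)D_if_i(D_i)$. Let $N$ be the least power of two with $N\ge16n^2Z$.

**Algorithm 4.1.**

*Step 0.* Draw all $u_a$ and all $2^Kb_i$ independently and uniformly from $\{(j-\frac12)/N:1\le j\le N\}$. Start at the point $(x^0,1)$ of Lemma 2.3(i), which is interior to a cell.

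*Step 1.* Compute (8) for the current cell. If $|v_i|>(\nu+1)\chi f_i(D_i)$ for some $i$, return the violation $(D,r/(\nu+1),i)$.

*Step 2.* Decrease $\tau$ along this line until $\tau=\tau_*$ or a wall is reached. If $\tau=\tau_*$, return $x$. If two walls are reached together (a *tie*), go to Step 0.

*Step 3.* Pass to the cell on the other side of the wall (a *pivot*), and go to Step 1.

**Lemma 4.1.** *Fix $a=(i,\sigma)$, the edges of all other profiles, and a point $(z,g_0)\in R^2$. In (8), use for $a$ the line through $(z,g_0)$ with slope $-\delta<0$, and put $h=\sigma v_i-z$. Then there is $\beta>0$, independent of $\delta$, such that $(1+\beta\delta)h$ is independent of $\delta$.*

*Proof.* Let $A$ be the matrix $M+D$ with the contribution $\delta$ removed. Let $r'$ be $r$ with the contribution of $c_a=g_0+\delta z$ removed. Neither depends on $\delta$. Since $A$ is the sum of $M$ and a matrix in $\mathcal D$, it is a $P$ matrix, and $\beta=(A^{-1})_{ii}>0$. Equation (8) gives
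$$\sigma v_i=\sigma(A^{-1}r')_i+\beta(c_a-\delta\sigma v_i).$$
Hence $(1+\beta\delta)h=\sigma(A^{-1}r')_i+\beta g_0-z$. $\square$

The number $h$ is the derivative of $s_a(x)-\tau z$ along the line. When the path reaches a single wall from the interior of a cell, $h\ne0$. By Lemma 4.1, $h$ has the same sign in the next cell, so the path enters the interior of that cell. Thus the algorithm is well defined. Between two executions of Step 0 it visits no cell twice. We call this part of the computation an *attempt*.

**Lemma 4.2.** *An attempt ends in a tie with probability at most $1/2$.*

*Proof.* Fix all $u_a$, and use the coordinates $(\xi,t)=(x/\tau,1/\tau)\in R^{n+1}$. On each cell, (7) expresses $b$ as an affine function of $(\xi,t)$. The walls have equations $\xi_i=\mathrm{const}$ or $t-\xi_i=\mathrm{const}$. So two different walls of a cell are disjoint or meet in an affine subspace of dimension $n-1$.

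A cell has at most $4n$ walls. A tie therefore forces $b$ into one of at most $8n^2Z$ hyperplanes of $R^n$, each of which has probability at most $1/N$. $\square$

**Theorem 4.1.** *Suppose that Assumption 2.1 holds, $f$ is $B$-bounded and $\chi\ge1$. Algorithm 4.1 returns an $\varepsilon$-solution or a violation. The expected number of linear systems that it solves is $O(n\chi K(K+B))$.*

*Proof.* A point returned in Step 2 is an $\varepsilon$-solution by Lemma 2.3(ii). By Lemma 4.2, it suffices to bound the expected number of pivots in one attempt.

Fix $a=(i,\sigma)$, and condition on $b$ and on all $u_{a'}$ with $a'\neq a$. Replace $g_a$ by $\psi_i$ in (7). We call the result the *auxiliary system*. It does not depend on $u_a$, and it has at most one solution for each $\tau$.

Let $\mathcal C$ be a cell of the auxiliary system in which the edge for $a$ is the one over $J_k$. Let $\bar x(\tau)$ be the affine function that solves the equations of this cell. Put
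$$\theta_{\mathcal C}(\tau)=\frac{s_a(\bar x(\tau))/\tau-\xi_{k+1}}{p_k}.$$
This function has the form $\theta_0+\theta_1/\tau$. Define
$$T_{\mathcal C}=\big\{\tau\in[\tau_*,1]:\ (\bar x(\tau),\tau)\in\mathrm{int}\,\mathcal C,\ \ 0<|\tau\theta_{\mathcal C}'(\tau)|\le6\nu\chi\big\}.$$
Each $T_{\mathcal C}$ is an interval, possibly empty, on which $\theta_{\mathcal C}$ is injective. These intervals do not depend on $u_a$. They are pairwise disjoint, because the auxiliary solution is unique.

Suppose that the attempt pivots at $(x,\tau)$ across the wall $s_a(x)=\tau z_k$. Since $\psi_i^{u_a}(z_k)=\psi_i(z_k)$, this point also solves the auxiliary system. There is no tie, and $z_k$ is interior to $J_k$. So the point is interior to an auxiliary cell $\mathcal C$, and $\theta_{\mathcal C}(\tau)=u_a$.

We claim that $\tau\in T_{\mathcal C}$. The edge along which the path arrived has $2^{k-1}\le\delta_a\le2^{k+1}$, so $f_i(D_i)\le2p_k$. Its cell passed the test in Step 1. With (4), we obtain
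$$0<|h|\le|v_i|+z_k\le\big(2(\nu+1)\chi+2K+2\big)p_k\le3\nu\chi p_k.$$
The auxiliary edge passes through the same point with slope $-2^k$. By Lemma 4.1, its value of $h$ is
$$\bar h=\frac{1+\beta\delta_a}{1+\beta2^k}\,h,$$
so $0<|\bar h|\le2|h|$. Since $\tau\theta_{\mathcal C}'(\tau)=\bar h/p_k$, the claim follows.

Hence the number of pivots for the index $a$ is at most the number of cells $\mathcal C$ with $u_a\in\theta_{\mathcal C}(T_{\mathcal C})$. The interval $\theta_{\mathcal C}(T_{\mathcal C})$ has length at most $6\nu\chi\int_{T_{\mathcal C}}d\tau/\tau$. The probability that it contains $u_a$ exceeds its length by at most $1/N$. Summing over the cells and using disjointness, we find that the expected number of pivots for $a$ is at most $6\nu\chi\Lambda+Z/N$. Summing over the $2n$ indices gives at most $12n\nu\chi\Lambda+1$. $\square$

## 5. Adaptive Smoothing and Finite Termination

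A violation identifies an index and a slope at which the current gauge is too small. We enlarge the gauge there and start again. To bound the number of enlargements, we need a nearly optimal gauge of moderate range. From now on
$$B=6n^2K.$$

**Lemma 5.1.** *If $\Gamma(M)<\infty$, there is a $B$-bounded gauge $f^*$ such that*
$$\|F^*(D)^{-1}(M+D)^{-1}DF^*(D)\|\le\Gamma(M)+2$$
*for every diagonal $D$ with entries in $\mathcal I$.*

*Proof.* For such $D$ we have $\det(M+D)\ge2^{-nK}$, and every row of $M+D$ has $\ell_1$ norm at most $2^{K+2}$. By Cramer's rule,
$$|((M+D)^{-1}D)_{ij}|\le E:=2^{3nK}.\tag{9}$$

Choose $f$ with $\chi(M,f)\le\Gamma(M)+1$, and put $m_i=f_i(2^{K+1})$. Then $m_i\le f_i\le2^{2K+1}m_i$ on $\mathcal I$. Order the indices so that $m_1\le\dots\le m_n$. Let $W=nE2^{2K+1}\le2^{6nK}$, and define
$$m_1^*=1,\qquad m_{i+1}^*=m_i^*\min\{m_{i+1}/m_i,\,W\},\qquad f_i^*=(m_i^*/m_i)f_i.$$
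Then $1\le f_i^*\le W^n\le2^B$ on $\mathcal I$.

The factors $m_i^*/m_i$ are nonincreasing in $i$. So the ratio $f_j^*(D_j)/f_i^*(D_i)$ can exceed $f_j(D_j)/f_i(D_i)$ only if $j<i$ and one of the gaps between $j$ and $i$ was shortened. In that case $m_i^*\ge Wm_j^*$, and the new ratio is at most $1/(nE)$. By (9), all such entries together contribute at most $1$ to a row sum. $\square$

**Algorithm 5.1.**

*Step 0.* Set $\chi=1$ and $f=\mathbf1$.

*Step 1.* Run Algorithm 3.1 (deterministic version) or Algorithm 4.1 (randomized version) with $f$ and $\chi$. If it returns an $\varepsilon$-solution, stop.

*Step 2.* Given the violation $(D,r,i)$, let $t_0$ be the power of two with $t_0\le D_i<2t_0$. Replace $f_i$ by the function
$$t\mapsto\max\big\{f_i(t),\ 2f_i(t_0)\min\{1,t_0/t\}\big\}.$$

*Step 3.* If $f$ is no longer $B$-bounded, double $\chi$ and reset $f=\mathbf1$. Go to Step 1.

**Theorem 5.1.** *Suppose that Assumption 2.1 holds and $\Gamma(M)<\infty$. Algorithm 5.1 returns an $\varepsilon$-solution of (2). The randomized version solves $O(\Gamma(M)n^6K^4)$ linear systems in expectation. The deterministic version solves $O(\Gamma(M)^2n^5K^4)$.*

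*Proof.* The componentwise maximum of two gauges is a gauge, so Step 2 is legitimate. It doubles one of the $n(2K+2)$ numbers $f_i(2^k)$ with $2^k\in\mathcal I$, and decreases none. These numbers lie in $[1,2^B]$ whenever Step 1 is entered. Hence each value of $\chi$ is used for $O(nKB)=O(n^3K^2)$ runs.

Suppose that $\chi\ge4(\Gamma(M)+2)$. We show that $f\le f^*$ on $\mathcal I$ throughout the runs with this $\chi$. This holds for $f=\mathbf1$. If it holds and a violation is returned, then $|r_j|\le D_jf_j^*(D_j)$ for all $j$. By (3) and Lemma 5.1,
$$\chi f_i(D_i)<|((M+D)^{-1}r)_i|\le\frac\chi4f_i^*(D_i).$$
Therefore
$$f_i^*(t_0)\ge f_i^*(D_i)>4f_i(D_i)\ge2f_i(t_0).$$
Every gauge satisfies $f_i^*(t)\ge f_i^*(t_0)\min\{1,t_0/t\}$. So the updated function is still at most $f_i^*$ on $\mathcal I$.

It follows that such a $\chi$ is never doubled, and thus $\chi\le24\Gamma(M)$ at all times. By Theorems 4.1 and 3.1, one run costs $O(\chi n^3K^2)$ systems in expectation, or $O(\chi^2n^2K^2)$ systems deterministically. Summing over the values of $\chi$ completes the proof. $\square$

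We can now state the main result. Assumption 2.1 is no longer in force, and time is counted in bit operations.

**Theorem 5.2.** *Let $M$ and $q$ be rational with encoding length $L$. Suppose that $M\in P_0$ and $\Gamma(M)<\infty$.*

*(i). An exact solution of (2) can be computed by a randomized algorithm, whose output is always correct, in expected time $\Gamma(M)L^{O(1)}$. It can be computed deterministically in time $\Gamma(M)^2L^{O(1)}$. The only input is $(M,q)$.*

*(ii). If $M$ is also column sufficient, then within the same bounds one can find a solution of (1) or decide that none exists. This applies to all sufficient matrices, and so to all $P$ matrices.*

*Proof.* (i). Divide $M$ and $q$ by $\max\{1,\|M\|,\|q\|\}$. This changes neither the solutions nor $\Gamma(M)$.

Let $x$ be an $\varepsilon$-solution with $\varepsilon<1/2$. Consider the following linear system in $z$, consisting of $0\le z\le e$ and
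$$\begin{array}{ll}z_i=0,\ \ (Mz+q)_i\ge0&\text{if }x_i\le\varepsilon,\\ z_i=1,\ \ (Mz+q)_i\le0&\text{if }x_i\ge1-\varepsilon,\\ (Mz+q)_i=0&\text{otherwise.}\end{array}\tag{10}$$
Every solution of this system solves (2), and $x$ satisfies each constraint up to an error $\varepsilon$. The least achievable maximum error is the value of a linear program of length $L^{O(1)}$. So it is either zero or at least $2^{-L^{O(1)}}$, uniformly over the possible index sets [15].

Choose $\varepsilon$ below this threshold with $K=L^{O(1)}$, and apply Theorem 5.1. Then (10) is feasible, and it can be solved in polynomial time by linear programming [15].

It remains to bound the sizes of the numbers. By (9), the gauge $\mathbf1$ has no violation once $\chi\ge nE$, so $\log\chi=L^{O(1)}$. Each $f_i$ is a maximum of at most $2K+3$ elementary functions, whose parameters are powers of two of polynomial length.

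In Algorithm 4.1, the line in each cell is computed directly from $M$, $q$, $f$, $u$ and $b$, all of which have polynomial length. In Algorithm 3.1, we have $\omega_i\ge2^{-K-1}\tau_*$ and $\|M+D\|\le2^{K+2}$. Hence Step 1 and condition (6) allow $\tau$ and $x+d$ to be rounded to $L^{O(1)}$ binary places. Accepted steps satisfy $\|d\|\le2^B$, so the integer parts also have polynomial length. Each iteration therefore costs $L^{O(1)}$ bit operations.

(ii). There is an integer $U=2^{L^{O(1)}}$, computable from $L$, such that (1), if solvable, has a solution $x^*<Ue$ [6, 15]. Use (i) to solve the problem on the box $[0,U]^n$. After rescaling, its matrix is $UM$, and $\Gamma(UM)=\Gamma(M)$. Let $\bar x$ be the result.

If (1) is solvable, then $x^*$ also solves the box problem, so $(\bar x_i-x_i^*)(\bar y_i-y_i^*)\le0$ for all $i$. By column sufficiency, all these products vanish. If $\bar y_i<0$, then $\bar x_i=U>x_i^*$ and $y_i^*\ge0$, which makes the product negative. Hence $\bar y\ge0$, and $\bar x$ solves (1). Thus (1) is solvable if and only if $\bar x$ solves it.

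Finally, sufficient matrices are $P_0$ and have finite handicap [16]. They have finite $\Gamma$ by Lemma 2.1(ii). $\square$

## 6. Examples

In this section $S$ is the cyclic shift, $(Sx)_i=x_{i+1}$.

**Example 6.1.** Let $n=2m$ with $m\ge3$, let $A=I-S/2\in R^{m\times m}$, and put
$$M_\lambda=\begin{pmatrix}A&-I\\-A&I\end{pmatrix}+\lambda I,\qquad 0\le\lambda\le1/2.$$
We show that $M_\lambda\in P_0$ and $\Gamma(M_\lambda)\le\chi(M_\lambda,\mathbf1)\le3$. For $\lambda>0$, we show that $M_\lambda$ is a $P$ matrix with
$$1+4\kappa^*(M_\lambda)\ge\frac1{64\lambda},\qquad l(M_\lambda)\le\lambda.$$

Write $z=(x,x')$ and $w=Ax-x'$, so that $M_0z=(w,-w)$. Suppose that $(M_0+D)z=Dh$, and put $H=\|h\|$. With primes marking the second block, the equations read
$$w_i=D_i(h_i-x_i),\qquad -w_i=D_i'(h_i'-x_i').$$
If $x_i=\|x\|>H$, then $w_i<0$ and hence $x_i'<H$. This gives $\|x\|/2\le(Ax)_i=w_i+x_i'<H$. By symmetry in the sign, $\|x\|\le2H$ in all cases. If $x_i'>H$, then $w_i>0$, so $x_i'<(Ax)_i\le3H$. The negative case is again symmetric, and thus $\|z\|\le3H$.

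Taking $h=0$ shows that $M_0\in P_0$, so $M_\lambda$ is a $P$ matrix for $\lambda>0$. The estimate also gives $\chi(M_0,\mathbf1)\le3$. This bound passes to $M_\lambda$, because $(M_\lambda+D)^{-1}D$ equals $(M_0+\tilde D)^{-1}\tilde D\cdot\tilde D^{-1}D$ with $\tilde D=D+\lambda I$.

Now let $R\in\mathcal D$ have largest entry $\rho$, attained at $x_i$ or at $x_i'$. Put $j=i+1$ and $x_j=x_j'=1$. In the first case set $x_i=1/4$, and in the second set $x_i'=-1/4$. Let all other entries of $z$ be zero. Then $w_j=0$ and $w_i=-1/4$.

Among the products $z_k(RM_\lambda z)_k$, two lie in $[0,\rho\lambda]$, one equals $-\rho(1-\lambda)/16$, and the rest vanish. Hence $2\lambda(1+4\kappa(RM_\lambda))\ge1/32$. The vector whose only nonzero entries are $x_j=x_j'=1$ gives $l(M_\lambda)\le\lambda$.

For $\lambda=2^{-m}$, the matrix has length polynomial in $n$. The bounds of [3, 9, 13, 14] are then exponential in $n$, while the bounds of Theorem 5.2 are polynomial in $L$. The same test vector shows that $M_0$ is not column sufficient. So Theorem 5.2(i) also covers matrices of infinite handicap.

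**Example 6.2.** Let $M=I+\gamma S\in R^{3\times3}$ with $\gamma>0$. This is a $P$ matrix. Take $D_i=D_{i+1}=1$ and let $D_{i+2}\to\infty$. The $(i,i+1)$ entry of $(M+D)^{-1}D$ tends to $-\gamma/4$. So every gauge satisfies
$$\chi(M,f)f_i(1)\ge\frac\gamma4f_{i+1}(1),\qquad i=1,2,3.$$
Multiplying these inequalities gives $\Gamma(M)\ge\gamma/4$. Thus $\Gamma$ can be exponential in the input length.

## 7. Conclusions

Fitting the smoothing function to the matrix yields a condition number $\Gamma(M)$ that is invariant under row and column scaling. Box-constrained $P_0$ problems, and standard problems with column sufficient matrices, are solvable in polynomial time whenever $\Gamma(M)$ is polynomially bounded. For sufficient matrices, this class contains the class with polynomially bounded optimized handicap, and Example 6.1 shows that the inclusion is strict.

The results are complexity bounds, and we report no numerical experiments. The polynomial factors in Theorem 5.1 are much larger than those of interior point methods for problems of small handicap. It remains open whether the linear dependence on $\Gamma(M)$ can be achieved deterministically. It also remains open whether weights that depend on several slopes at once can remove the obstruction in Example 6.2.

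## References

[1] Bach, F., Self-concordant analysis for logistic regression, *Electron. J. Stat.*, **4** (2010), 384–414.

[2] Ben-Tal, A., Teboulle, M., A geometric property of the least squares solution of linear equations, *Linear Algebra Appl.*, **139** (1990), 165–170.

[3] Burke, J., Xu, S., Complexity of a noninterior path-following method for the linear complementarity problem, *J. Optim. Theory Appl.*, **112** (2002), 53–76.

[4] Chen, C., Mangasarian, O.L., Smoothing methods for convex inequalities and linear complementarity problems, *Math. Prog.*, **71** (1995), 51–69.

[5] Cohen, M.B., Mądry, A., Tsipras, D., Vladu, A., Matrix scaling and balancing via box constrained Newton's method and interior point methods, *Proc. FOCS*, 2017.

[6] Cottle, R.W., Pang, J.-S., Stone, R.E., The Linear Complementarity Problem, Academic Press, 1992.

[7] Dadush, D., Huiberts, S., Natura, B., Végh, L.A., A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix, *Proc. STOC*, 2020.

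[8] Dai, Y.-H., Diao, R., Liu, X.-W., Zhang, R.-J., Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376, 2026.

[9] E.-Nagy, M., Végh, L.A., work on the optimized handicap number, 2026, cited here as described in [14, Section 1.2].

[10] Eaves, B.C., Scarf, H., The solution of systems of piecewise linear equations, *Math. Oper. Res.*, **1** (1976), 1–27.

[11] Katzenelson, J., An algorithm for solving nonlinear resistor networks, *Bell System Tech. J.*, **44** (1965), 1605–1620.

[12] Kelner, J.A., Spielman, D.A., A randomized polynomial-time simplex algorithm for linear programming, *Proc. STOC*, 2006.

[13] Kojima, M., Megiddo, N., Noma, T., Yoshise, A., A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Computer Science 538, Springer, 1991.

[14] Ma, H., Végh, L.A., Vladu, A., Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

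[15] Schrijver, A., Theory of Linear and Integer Programming, Wiley, 1986.

[16] Väliaho, H., $P_*$-matrices are just sufficient, *Linear Algebra Appl.*, **239** (1996), 103–108.

[17] Zhang, J.-L., Chen, J., A smoothing Levenberg–Marquardt type method for LCP, *J. Comput. Math.*, **22** (2004), 735–752.
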